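# The Complexity of Maximum Likelihood Epidemic Source Detection: Exact Message Passing and a Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the maximum likelihood (ML) source of a susceptible-infected epidemic can be computed from a snapshot of $n$ infected vertices. A message-passing algorithm computes all likelihoods exactly in polynomial time on every tree, with any number of irregular vertices. It extends to infection graphs of bounded treewidth. Conversely, on the square grid it is NP-hard to come within $n^{1-\varepsilon}$ hops of the ML estimator, or within a factor $\exp(n^{1-\varepsilon})$ of its likelihood. Grid snapshots with $c$ independent cycles are solved in time $n^{O(\sqrt c)}$, and this exponent is optimal under the Exponential Time Hypothesis. Unless FPT = W[1], a class of cycle structures is tractable if and only if it has bounded treewidth. Finally, if contact tracing reveals the undirected transmission links, the likelihood has a fully polynomial randomized approximation scheme on every network.

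## I. Introduction

Contact tracing produces a network of infected people, and investigators want to know where in that network the outbreak began. Under a uniform prior, the ML estimator is the rule most likely to be correct. Its objective is a sum over exponentially many spreading orders, so in practice it is replaced by a network centrality. We ask *on which networks this replacement is necessary.*

Shah and Zaman [2] solved the ML problem for the susceptible-infected (SI) model on infinite regular trees, and proposed heuristics for other graphs. Yu, Tan and Fu [1] identified two obstacles, irregular vertices and cycles. With one irregular vertex or one cycle, they confined the ML estimator to a path, together with the cycle if present. For the general case they proposed the statistical distance centrality as a heuristic. Yu and Tan [3] gave a convolution identity across bridges and an algorithm that is optimal on starlike trees. Kazemitabar and Amini [4] gave a dynamic program with $2^n$ states, and asked whether the likelihood or its maximizer can be computed in polynomial time.

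In discrete-time models, belief propagation is exact on trees [5]. Hardness is known for effectors in independent cascades [6] and for snapshot probabilities in a discrete-time SIR model [7]. Those results concern different problems.

This paper answers the question of [4]. Although one cycle behaves like one irregular vertex [1], the two obstacles have very different computational costs when there are many of them (Table I).

**Table I.** ML source detection with unit rates.

| Infection graph | Earlier work | This paper |
|---|---|---|
| Tree, arbitrary degrees | Special cases [1]–[3] | Exact, polynomial (Theorem 1) |
| Bounded treewidth | One cycle [1] | Exact, polynomial (Theorem 2) |
| Any graph, links traced | – | Approximation scheme (Theorem 3) |
| Grid, $c$ cycles | Heuristics [1], [2] | Inapproximable; exponent $\Theta(\sqrt c)$ (Theorem 4) |
| Unbounded treewidth | $2^n$ states [4] | Intractable (Theorem 5) |

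### A. Our Contributions

- We write the likelihood as an integral over infection ages and evaluate it symbolically. Ando [8] used the same closure property of exponential polynomials for longest paths with random edge lengths.
- We show that each transmission tree contributes the volume of a polytope. This parallels the order polytope for linear extensions [9] and lets us apply [10].
- We prove matching lower bounds. The main step is that the branches hanging from a cycle can encode an arbitrary Lipschitz cost on the place where the two infection fronts meet. It rests on the classical discretization of logarithmic potentials [11].

## II. Preliminaries on the Spreading Model

Let $G$ be a finite simple graph with hop distance $d(\cdot,\cdot)$. Each ordered pair of neighbors has a positive integer rate $\lambda_{uw}$. The standard model has unit rates. For a vertex set $A$, put
$$\beta(A)=\sum_{u\in A,\ w\notin A}\lambda_{uw}.$$
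When $A$ is infected, the next transmission goes from $u\in A$ to $w\notin A$ with probability $\lambda_{uw}/\beta(A)$.

We observe the set $S$ of the first $n\ge2$ infected vertices. It induces a connected graph $G_n$ with $c=|E(G_n)|-n+1$ independent cycles. We assume $\beta(S)>0$, since otherwise all likelihoods equal 1. Put
$$b_u=\sum_{w\notin S}\lambda_{uw},\qquad \Lambda=\sum_{u\in S}\sum_w\lambda_{uw}.$$
For unit rates, $\Lambda$ is the sum of the degrees of the infected vertices. We have $n\le\Lambda$, and $1\le\beta(A)\le\Lambda$ for every nonempty $A\subseteq S$.

The transmissions form a spanning tree $T$ of $G_n$. Root $T$ at $v$. Let $M(v,T)$ be the set of orders of $S$ in which parents precede children, and let $\lambda(T,v)$ be the product of the parent-to-child rates. Then
$$P(G_n,T\mid v)=\lambda(T,v)\sum_{\sigma\in M(v,T)}\prod_{i=1}^{n-1}\frac1{\beta(\{\sigma_1,\dots,\sigma_i\})}.\tag{1}$$
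The ML estimator maximizes $P(G_n\mid v)=\sum_TP(G_n,T\mid v)$. The *epidemic centrality* of [1] is $\sum_T|M(v,T)|$.

Give each $u\in S$ an age $a_u>0$, and define
$$\Phi(a)=\sum_{u\in S}b_ua_u+\sum_{u,w\in S,\ u\sim w}\lambda_{uw}(a_u-a_w)_+ ,$$
where the second sum is over ordered pairs. Let $C(T,v)$ be the cone of age vectors in which parents are older than their children.

**Lemma 1.** $\displaystyle P(G_n,T\mid v)=\beta(S)\,\lambda(T,v)\int_{C(T,v)}e^{-\Phi(a)}\,da.$

All proofs are in the Appendix.

## III. Trees with Arbitrarily Many Irregular Vertices

When $G_n$ is a tree, the integral in Lemma 1 can be evaluated from the leaves inward.

**Algorithm 1** (exact message passing; neighbors are taken in $G_n$).

*Step 1.* In one upward and one downward sweep, compute symbolically
$$m_{w\to u}(t)=\lambda_{uw}\int_0^te^{-\lambda_{uw}(t-a)-b_wa}\prod_{x\sim w,\ x\ne u}m_{x\to w}(a)\,da .$$

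*Step 2.* For each $v$, output
$$P(G_n\mid v)=\beta(S)\int_0^\infty e^{-b_vt}\prod_{w\sim v}m_{w\to v}(t)\,dt .$$

**Example 1.** Let $G_3$ be the path $v_1v_2v_3$, with unit rates and degrees $3,3,1$ in $G$. With $q=e^{-t}$, the messages are
$$m_{1\to2}=q-q^2,\quad m_{3\to2}=1-q,\quad m_{2\to1}=q(t-1+q),\quad m_{2\to3}=\tfrac12q(1-q)^2 .$$
The likelihoods of $v_1,v_2,v_3$ are $1/12$, $1/4$ and $1/2$.

**Theorem 1.** *If $G_n$ is a tree, Algorithm 1 computes all likelihoods exactly with $n^2\Lambda(\log\Lambda)^{O(1)}$ arithmetic operations. It can be implemented in time polynomial in $\Lambda$.*

## IV. Algorithms for Graphs with Cycles

### A. Bounded Treewidth

On a graph with cycles, a message must record the ages of a separating set of vertices. It must also record which of them have already been assigned an infector.

**Theorem 2.** *If $G_n$ has treewidth $\tau$, all likelihoods and epidemic centralities can be computed exactly in time $\Lambda^{O(\tau)}$. If $G_n$ is planar with $c\ge1$ independent cycles, the time is $\Lambda^{O(\sqrt c)}$.*

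*Remark.* Nothing is assumed about the degrees or about $G$ outside $G_n$.

### B. Traced Transmission Links

Suppose tracing establishes which contacts carried the infection, but not in which direction. The likelihood is then $P(G_n,T\mid v)$, which still depends on every cycle and every degree.

**Theorem 3.** *For every $G$, $G_n$, $T$ and $v$, a randomized algorithm computes $P(G_n,T\mid v)$ within a factor $1\pm\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in $n$, $\log\Lambda$, $1/\varepsilon$ and $\log(1/\delta)$.*

## V. Degree-Regular Graphs with Many Cycles

Call an instance *regular* if all rates are 1 and all vertices of $G_n$ have the same degree $d\ge3$ in $G$. Fix $\varepsilon\in(0,1)$.

**Definition V.1.** A vertex is *$\varepsilon$-good* if it lies within $n^{1-\varepsilon}$ hops of some $w$ with
$$P(G_n\mid w)\ge \exp(-n^{1-\varepsilon})\max_vP(G_n\mid v).$$

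### A. Impact of Many Cycles on $P(G_n\mid v)$

For an edge $e$ of $T$, let $h_v(e)$ be the size of the component of $T-e$ that avoids $v$. Put
$$\mathrm{cost}_v(T)=\sum_{e\in T}\ln h_v(e),\qquad \mathrm{cost}(T)=\min_v\mathrm{cost}_v(T).$$
The minimum is attained at a centroid, where each edge pays the logarithm of the size of its smaller side.

**Lemma 2.** *In a regular instance there is a number $C$, independent of $v$, such that*
$$\ln P(G_n\mid v)=C-\min_T\mathrm{cost}_v(T)+O(c^2+c\ln n).$$
*The logarithm of the epidemic centrality satisfies the same estimate.*

**Example 2.** Consider a path on a cycle, with edges numbered $0,\dots,L$. Suppose its $i$th interior vertex and the branch hanging from it contain $z_i-z_{i-1}$ vertices in total, where $z_0=0$ and $z_L<n/2$. If $T$ omits edge $j$, the other edges of the path pay
$$E_j=\sum_{i\ne j}\ln|z_i-z_j|.\tag{2}$$
A path without branches has $E_j=\ln(j!\,(L-j)!)$, so the fronts prefer to meet in the middle.

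The sum (2) is a logarithmic potential, and we can prescribe it through the branch sizes. Let $N$ be an integer, sufficiently large in terms of $\varepsilon$, and put
$$L=N^{\lceil200/\varepsilon\rceil},\qquad W=N^{50}L,\qquad\gamma=L/N^{23},\qquad s=L/N^{30}.\tag{3}$$

**Lemma 3.** *Let $\psi:[-1,1]\to\mathbb R$ be $N^{10}$-Lipschitz. There are points $1=\zeta_0>\dots>\zeta_L=-1$ with gaps at most $2\pi/L$, integers $0=z_0<\dots<z_L$ with gaps at most $7N^{50}$, and a value $c_0$ of $\psi$, such that for all $j$*
$$z_j=W(1-\zeta_j)+O(L),\qquad E_j=L\ln\frac W2+\gamma\,(\psi(\zeta_j)-c_0)+O(\gamma/N^2).$$
*For an explicit piecewise quadratic $\psi$, the $z_j$ are computable in polynomial time.*

### B. Encoding a Flow Problem in a Snapshot

Moving a meeting point transfers vertices from one side of a cycle to the other. These transfers form a circulation.

**Definition V.2.** A *flow instance of size $N$* consists of:

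- a connected simple graph $H$ with at most $N$ edges, each oriented, and a spanning tree $B$ (edges outside $B$ are *chords*);
- an explicit piecewise quadratic $N$-Lipschitz function $\varphi_\alpha$ on $[-1,1]$ for each chord $\alpha$;
- an integer $\mu_e\in[0,N]$ for each $e\in B$, and a marked edge $e^*\in B$ with $\mu_{e^*}=0$.

Chord values $x_\alpha\in[-1,1]$ extend uniquely to a circulation $x$ on $H$. Put
$$F(x)=\sum_\alpha\varphi_\alpha(x_\alpha)-\sum_{e\in B}\mu_ex_e^2 .$$
The instance is *positive* if $x_{e^*}\ge1/N$ whenever $F(x)\le\min F+1$. It is *negative* if $x_{e^*}\le-1/N$ for all such $x$. Increasing $N$ preserves these properties.

**Lemma 4.** *From a flow instance one can compute in polynomial time a graph $\Gamma$ with distinguished vertices $v^+,v^-$. It is a subdivision of $H$ with pendant paths attached at distinct subdivision vertices, and it has the following property.*

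*Consider a regular instance in which $G_n$ is a subdivision of $\Gamma$ with at most $L/N^{25}$ new vertices, and $d(v^+,v^-)\ge s$. If the flow instance is positive, every $\varepsilon$-good vertex is strictly nearer to $v^+$ than to $v^-$. If it is negative, the reverse holds.*

In *Grid Tiling* we are given sets $S_{ij}\subseteq[m]^2$ for $i,j\in[k]$. We must choose one pair from each set so that cells $(i,j),(i+1,j)$ agree in the first coordinate, and cells $(i,j),(i,j+1)$ agree in the second. This problem is NP-hard, and W[1]-hard in $k$. Under the Exponential Time Hypothesis (ETH) it has no $f(k)m^{o(k)}$ algorithm [12, Theorem 14.28 and its proof]. Throughout, $f$ is any computable function.

**Lemma 5.** *A Grid Tiling instance can be converted in polynomial time into a flow instance of polynomial size, which is positive if a tiling exists and negative otherwise. Its graph $H$ depends only on $k$, is planar, has maximum degree 3, and has $O(k^2)$ edges.*

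### C. Characterization of the Tractable Cases

**Theorem 4.** *Consider regular instances in which $G$ is a square grid and $G_n$ avoids its border. For every $\varepsilon\in(0,1)$, no algorithm always finds an $\varepsilon$-good vertex*

1. *in polynomial time, unless P = NP;*
2. *in time $f(c)\,n^{O(1)}$, unless FPT = W[1];*
3. *in time $f(c)\,n^{o(\sqrt c)}$, unless ETH fails.*

*Remark.* Here $\Lambda=4n$ and $\tau=O(\sqrt c)$, so both exponents in Theorem 2 are optimal under ETH. Part 1 applies to every polynomial-time centrality, including the statistical distance centrality. By Lemma 2, the theorem also holds with epidemic centrality in place of likelihood.

Let $\mathcal H$ be a recursively enumerable class of connected graphs. Say that $G_n$ has *cycle structure in $\mathcal H$* if it arises from a member of $\mathcal H$ by subdividing edges and attaching pendant trees.

**Theorem 5.** *Assume FPT ≠ W[1]. For unit-rate instances with cycle structure in $\mathcal H$, the following are equivalent:*

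1. *$\mathcal H$ has bounded treewidth.*
2. *All likelihoods can be computed exactly in polynomial time.*
3. *For some $\varepsilon\in(0,1)$, an $\varepsilon$-good vertex can be found in polynomial time in all regular instances.*

## VI. Conclusion

Treewidth determines the complexity of ML source detection, and irregular degrees add only polynomial overhead. The difficulty lies in not knowing which contacts transmitted the infection: once these are traced, the likelihood can be approximated on any network. Our lower bounds are worst-case statements and do not rule out good performance of heuristics on typical grid outbreaks.

## Appendix: Proofs of Theorems and Lemmas

### A. Proof of Lemma 1

Up to a null set, $C(T,v)$ is the disjoint union of the chambers $a_{\sigma_1}>\dots>a_{\sigma_n}>0$ for $\sigma\in M(v,T)$. On such a chamber, with $a_{\sigma_{n+1}}=0$,
$$\Phi(a)=\sum_{i=1}^n\beta(\{\sigma_1,\dots,\sigma_i\})\,(a_{\sigma_i}-a_{\sigma_{i+1}}).\tag{4}$$
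Integrating over the $n$ gaps gives $\prod_{i\le n}\beta(\{\sigma_1,\dots,\sigma_i\})^{-1}$. The last factor is $1/\beta(S)$, so the claim follows from (1). ∎

### B. Proofs of Theorems 1 and 2

We prove Theorem 2 first.

*Factorization.* Introduce commuting symbols $\xi_u$ with $\xi_u^2=0$. Give vertex $u$ the factor $e^{-b_ua_u}$. Give edge $uw$ the factor
$$e^{-\lambda_{uw}(a_u-a_w)}(1+\lambda_{uw}\xi_w)\quad\text{when }a_u>a_w,$$
and the symmetric expression when $a_w>a_u$.

In the product of all factors, the coefficient of $\prod_{w\ne v}\xi_w$ sums over all ways to give each $w\ne v$ one older neighbor as parent. Following parents increases the age, so it always ends at $v$. These choices are therefore exactly the spanning trees with $a\in C(T,v)$. Let $I_v(t)$ be the integral of this coefficient over $(0,t)^S$. By Lemma 1,
$$P(G_n\mid v)=\beta(S)\lim_{t\to\infty}I_v(t).$$

*Elimination.* To eliminate a vertex $w$, multiply all current factors involving $w$. Extract the coefficient of $\xi_w^1$, or of $\xi_v^0$ if $w=v$. Then integrate $a_w$ over $(0,t)$. Treewidth $\tau$ provides an elimination order in which every such product involves at most $\tau+1$ vertices. One can be found in time $n^{O(\tau)}$ [13].

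Store a factor as a table indexed by the order of its ages and by a monomial in its symbols. Each entry is a rational combination of terms
$$t^{r_0}e^{-j_0t}\prod_ua_u^{r_u}e^{-j_ua_u},\qquad r_0,r_u\in\mathbb Z_{\ge0},\quad j_0,j_u\in\mathbb Z .$$
Multiplication preserves this form and adds the vectors $r$ and $j$. To integrate $a_w$, split $(0,t)$ at the other ages, take an antiderivative on each interval, and substitute the endpoints. This also preserves the form. It raises $\|r\|_1$ by at most one and does not raise $\|j\|_1$.

Each initial factor is used once, so $\|r\|_1\le n$ and $\|j\|_1\le2\Lambda$ throughout. Since $\tau<n\le\Lambda$, a table has at most
$$(\tau+1)!\,2^{\tau+1}\big((n+1)(4\Lambda+1)\big)^{\tau+2}=\Lambda^{O(\tau)}$$
coefficients. The final expression $I_v(t)=\sum c_{rj}t^re^{-jt}$ converges as $t\to\infty$, so its limit is $c_{00}$.

*Bit complexity.* The algorithm divides only by nonzero integers of absolute value at most $2\Lambda$. Its coefficients can therefore be computed modulo any larger prime. By (1), $(\Lambda!)^nP(G_n\mid v)$ is an integer in $[0,(\Lambda!)^n]$. The first $n\Lambda$ primes above $2\Lambda$ determine it by Chinese remaindering.

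With unit rates and the exponentials omitted, $n!\,I_v(1)$ is the epidemic centrality. If $G_n$ is planar, deleting leaves repeatedly and suppressing vertices of degree two leaves a planar multigraph on at most $2c$ vertices. Hence $\tau=O(\sqrt c)$ by the planar separator theorem [14]. This proves Theorem 2.

*Trees.* Algorithm 1 is correct by Lemma 1 and Fubini's theorem. By induction, each message is a polynomial of degree at most $n$ in $t$ and at most $\Lambda$ in $e^{-t}$. Using prefix and suffix products at each vertex, we need $O(n)$ multiplications. Each costs $n\Lambda(\log\Lambda)^{O(1)}$ operations by fast polynomial multiplication. Each of the $O(n)$ integrations costs $O(n)$ operations per power of $e^{-t}$. The modular implementation applies unchanged. ∎

### C. Proof of Theorem 3

The function $\Phi$ is convex, piecewise linear and homogeneous of degree one. Hence $K=\{a\in\overline{C(T,v)}:\Phi(a)\le1\}$ is a convex polyhedron, and
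$$\int_{C(T,v)}e^{-\Phi}=\int_0^\infty e^{-t}\,t^n\operatorname{vol}(K)\,dt=n!\operatorname{vol}(K).$$
By (4), $\max_ua_u\le\Phi(a)\le\Lambda\max_ua_u$. So $K\subseteq[0,1]^n$, and $K$ contains the ball of radius $1/(6n\Lambda)$ around the point $a_u=(n-\operatorname{depth}(u))/(2n\Lambda)$. Membership in $K$ is decidable in polynomial time.

The algorithm of [10] approximates the volume of a convex body given by a membership oracle and by inner and outer balls. Its time is polynomial in the dimension, the bit size of the balls, $1/\varepsilon$ and $\log(1/\delta)$. Lemma 1 completes the proof. ∎

### D. Proof of Lemma 2

A prefix $A$ of length $i$ in a spreading order is connected and spans between $i-1$ and $i-1+c$ edges. With $y_i=(d-2)i+2$, this gives $\max(1,y_i-2c)\le\beta(A)\le y_i$. Therefore
$$0\le\ln\frac{y_i}{\beta(A)}\le\frac{2c}{\max(1,i-2c)}.$$
These bounds sum over $i$ to $O(c^2+c\ln n)$. The hook formula [2] gives $|M(v,T)|=(n-1)!\,e^{-\mathrm{cost}_v(T)}$. There are at most $\binom{n-1+c}{c}\le n^c$ spanning trees. Substituting in (1) proves both claims. ∎

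### E. Proof of Lemma 3

Expand $\psi(\cos\theta)=\sum_{r\ge0}c_r\cos r\theta$. The mean $c_0$ is a value of $\psi$, and Parseval's identity gives $\sum r^2c_r^2\le2N^{20}$. With $J=N^{24}$, Cauchy–Schwarz gives
$$\sum_{r>J}|c_r|\le\sqrt2\,N^{-2},\qquad\sum_{r\le J}r|c_r|\le\sqrt2\,N^{22}.\tag{5}$$
Define
$$\Theta(\theta)=L\theta-\gamma\sum_{r=1}^Jc_r\sin r\theta .$$
By (5), $L/2\le\Theta'\le3L/2$, and $\Theta$ maps $[0,\pi]$ onto $[0,L\pi]$. Put $\zeta(t)=\cos\Theta^{-1}(\pi t)$ for $0\le t\le L$, and $\zeta_j=\zeta(j)=\cos\theta_j$.

On $[0,\pi]$ we have $|\cos\theta-\cos\theta'|\ge2\sin^2\frac{\theta-\theta'}2\ge2(\theta-\theta')^2/\pi^2$. Hence
$$\frac{(t-t')^2}{2L^2}\le|\zeta(t)-\zeta(t')|\le\frac{2\pi|t-t'|}L.\tag{6}$$
The function $t\mapsto\ln|\zeta(t)-\zeta_j|$ is monotone on each side of $j$. By (6), its sum over the integers $i\ne j$ in $[0,L]$ differs from its integral by $O(\ln L)$. The classical $L^2$ expansion
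$$\ln|\cos\theta-\cos\theta_j|=-\ln2-2\sum_{r\ge1}\frac{\cos r\theta\,\cos r\theta_j}r$$
evaluates that integral as
$$\frac1\pi\int_0^\pi\ln|\cos\theta-\cos\theta_j|\,\Theta'(\theta)\,d\theta=-L\ln2+\gamma\sum_{r=1}^Jc_r\cos r\theta_j .$$
By (5), it follows that
$$\sum_{i\ne j}\ln|\zeta_i-\zeta_j|=-L\ln2+\gamma(\psi(\zeta_j)-c_0)+O(\gamma/N^2).\tag{7}$$

Choose each increment $z_i-z_{i-1}$ to be an integer exceeding $W(\zeta_{i-1}-\zeta_i)$ by between 0 and 2. This needs only inverse-polynomial accuracy, which quadrature and bisection provide. The bounds on $z_j$ and on the gaps follow. Moreover,
$$0\le|z_i-z_j|-W|\zeta_i-\zeta_j|\le2|i-j| .$$
Using (6) and $\ln(1+y)\le\sqrt y$, we get
$$0\le E_j-\sum_{i\ne j}\ln\big(W|\zeta_i-\zeta_j|\big)\le2\sum_{r=1}^L\sqrt{\frac{4L}{N^{50}r}}\le\frac{8L}{N^{25}}=\frac{8\gamma}{N^2}.$$
Together with (7), this proves the lemma. ∎

### F. Proof of Lemma 4

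Orient each $e\in B\setminus\{e^*\}$ toward $e^*$, which does not change $F$. Each $x_e$ is a signed sum of chord values, so $|x_e|\le N$.

*Construction.* Subdivide every edge of $H$ twice. The middle edge will be replaced by a path, called the *spine* of that edge. From each end of each spine hang a path of $N^6W$ vertices, called an *anchor*.

We measure *nominal mass* in units of $W$. Each anchor has its number of vertices divided by $W$, and each chord adds mass 1 at each end of its spine. Both masses at the end of a chord are assigned to the corresponding endpoint in $H$. The total so far is at most $4N^7$, and the spine of each $e\in B$ divides it in two.

Lengthen the two anchors of $e^*$ until each side of its spine has nominal mass $N^8$. Let $a_e$ be the nominal mass on the tail side of the spine of $e\in B$. Then $a_{e^*}=N^8$, and $N^6\le a_e\le4N^7$ for $e\ne e^*$. The spines are as follows.

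- For $e\in B$, the spine has $2\gamma\mu_ea_e^2+1$ edges and no branches. These spines have $O(L/N^7)$ edges in total.
- Write $\sum_{e\in B}2\mu_ea_ex_e=\sum_\alpha\nu_\alpha x_\alpha$, so that $|\nu_\alpha|\le8N^9$. For a chord $\alpha$, apply Lemma 3 to $\psi_\alpha(x)=\varphi_\alpha(x)-\nu_\alpha x$. Its spine has $L$ interior vertices. The $i$th one from the tail carries a pendant path, called a *leg*, of $z_i-z_{i-1}-1$ vertices.

This defines $\Gamma$, which has $2N^8W+O(NL)$ vertices. Let $v^+$ and $v^-$ be the tail and head of the spine of $e^*$. The edges of anchors and legs contribute the same cost to every spanning tree.

*Standard trees.* Call a spanning tree of $\Gamma$ *standard* if it omits one edge $j_\alpha$ from the spine of each chord $\alpha$. It then contains all other edges. Put $x_\alpha=\zeta_{j_\alpha}$, using the points of Lemma 3 for $\psi_\alpha$.

The spine of $\alpha$ gives $W(1-x_\alpha)+O(L)$ vertices to its tail and $W(1+x_\alpha)+O(L)$ to its head. By conservation of flow, each edge on the spine of $e\in B$ has
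$$W(a_e+x_e)+O(NL)\tag{8}$$
vertices on its tail side. For $e\ne e^*$ this is the smaller side, and the edge pays
$$\ln(Wa_e)+\frac{x_e}{a_e}-\frac{x_e^2}{2a_e^2}+O\Big(\frac{N^3}{a_e^3}+N^{-55}\Big).$$
The whole spine therefore pays a constant plus
$$\gamma(2\mu_ea_ex_e-\mu_ex_e^2)+O(\gamma/N^2).$$
By (2) and Lemma 3, the spine of a chord pays a constant plus $\gamma\psi_\alpha(x_\alpha)+O(\gamma/N^2)$. The $O(N)$ remaining edges pay $O(\ln L)$ each. The linear terms cancel, and so
$$\mathrm{cost}(T)=C_0+\gamma F(x)+O(\gamma/N),\tag{9}$$
with $C_0$ independent of the standard tree $T$.

The attainable vectors $x$ are $2\pi/L$-dense in the maximum norm, and $F$ is $O(N^4)$-Lipschitz. Their smallest value of $F$ is thus $\min F+o(1)$ as $N\to\infty$.

*Other trees.* A nonstandard spanning tree contains the whole spine of some chord. Each edge of that spine has an anchor on both sides, so the spine pays at least $L\ln W$. In any spanning tree, a chord spine with an omitted edge pays $L\ln(W/2)+O(L/N^{13})$. The remaining edges outside anchors and legs pay $O(L\ln L/N^7)=o(L)$ in total. Hence every nonstandard tree costs at least $L\ln2-o(L)>\gamma$ more than every standard tree.

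*Subdivision.* Suppose one edge of a graph is subdivided. Each new spanning tree $T'$ arises from an old spanning tree $T$ by subdividing an edge or adding a leaf, and every $T$ occurs. We claim that
$$0\le\mathrm{cost}(T')-\mathrm{cost}(T)\le2\ln n.$$
The lower bound holds because no side of an edge shrinks. For the upper bound, root both trees at a centroid $v$ of $T$. The new edge pays at most $\ln n$. The other sizes $h_v(e)$ increase by one only along a single path from the root, where they are distinct. They therefore add at most $\sum_{h<n}\ln(1+1/h)=\ln n$.

Passing from $\Gamma$ to $G_n$ thus changes each cost by $O(L\ln L/N^{25})=o(\gamma)$.

*Location of the estimator.* Suppose the flow instance is positive. Let $T'$ be a spanning tree of $G_n$ whose cost is within $\gamma/2$ of the minimum. By the preceding steps it comes from a standard tree with $F(x)\le\min F+1$, so $x_{e^*}\ge1/N$. The forest $T'-v^+$ has three components.

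- The one containing $v^-$ has at most $W(N^8-1/N)+O(NL)$ vertices, by (8).
- The anchor at $v^+$ has at most $W(N^8-N^6)+O(L)$ vertices. Indeed $x_{e^*}\ne0$, so some chord has an anchor on this side.
- The third has $O(N^7W)$ vertices.

Each has at most $(1/2-N^{-10})n$ vertices. So $v^+$ is the centroid, and each step of the root away from $v^+$ raises the cost by at least $N^{-10}$. For every other spanning tree and every root, the cost exceeds the minimum by more than $\gamma/2$. Lemma 2 now gives
$$\ln\frac{P(G_n\mid v^+)}{P(G_n\mid w)}\ge\min\Big(\frac\gamma2,\ \frac{d(w,v^+)}{N^{10}}\Big)-O(N^2+N\ln n).$$

If $d(w,v^+)\ge s/4$, the right side exceeds $L/N^{41}$. Since $n\le N^{59}L$, (3) gives $n^{1-\varepsilon}<L/N^{41}<s/4$. Hence every $\varepsilon$-good vertex is at distance less than $s/2$ from $v^+$, and so is nearer to $v^+$ than to $v^-$. The negative case is symmetric. ∎

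### G. Proof of Lemma 5

*Codes.* Add a default pair $(-1,-1)$ to every $S_{ij}$. A tiling that uses it in one cell uses it in all cells. Put $\rho=2m+3$ and $R=\rho(m+2)$. Encode $(a,b)$ as $a+\rho b$, and let $Z_{ij}$ be the set of codes of cell $(i,j)$. The default code is at most $-6$, and all other codes are at least 6.

Two pairs share their second coordinate exactly when their codes differ by an element of $U=\mathbb Z\cap[-m-1,m+1]$. They share their first coordinate exactly when the difference lies in $U'=\rho\mathbb Z\cap[-R,R]$. We let chord values range over $[-R,R]$ and rescale at the end.

*The graph.* We first build a plane graph $D$. For $i,j\in[k]$, place the vertices
$$g_{i0}=(0,-10i),\quad p_{ij}=(2j-1,-10i),\quad g_{ij}=(2j,-10i),\quad q_{ij}=p_{ij}+(0,1).$$
Add $y_{ij}=g_{ij}-(0,1)$ for $j<k$, and $y'_{ij}=g_{i+1,j}+(0,1)$ for $i<k$.

- The *solid* edges are $g_{i,j-1}p_{ij}$, $p_{ij}g_{ij}$, $p_{ij}q_{ij}$, $g_{ij}y_{ij}$ and $g_{i+1,j}y'_{ij}$.
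- The *dashed* edges are $q_{ij}g_{i,j-1}$, $q_{ij}g_{ij}$, and the sides of the triangles $\{p_{ij},p_{i,j+1},y_{ij}\}$ and $\{p_{ij},q_{i+1,j},y'_{ij}\}$.

Draw all edges straight, except that $p_{ij}p_{i,j+1}$ bends at $g_{ij}-(0,2)$. There are no crossings. Merge the vertices $g_{i0}$, which lie on the outer face, into one vertex $g_0$. The solid edges now form a spanning tree. Add dashed edges until $D$ is a maximal simple plane graph.

Let $H$ be the dual of $D$, a simple cubic planar graph. The duals of the dashed edges form a spanning tree $B$. Circulations on $H$ correspond to potentials $h$ on $V(D)$ with $h(g_0)=0$: the flow on an edge is the potential difference along its dual. Orient the chords so that their values are
$$w_{ij}=h(p_{ij})-h(g_{i,j-1}),\quad w'_{ij}=h(p_{ij})-h(g_{ij}),\quad w''_{ij}=h(q_{ij})-h(p_{ij}),$$
$$u_{ij}=h(y_{ij})-h(g_{ij}),\qquad u'_{ij}=h(y'_{ij})-h(g_{i+1,j}).$$
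Call a function *admissible* if it is a sum of piecewise quadratic functions of single chord values, minus a nonnegative integer combination of squared potential differences along dashed edges.

*The objective.* Put
$$F_1=\sum_{i,j}\big[(w''_{ij}-w_{ij})^2+(w''_{ij}-w'_{ij})^2\big].$$
This is admissible, because
$$(w''_{ij}-w_{ij})^2=2(w''_{ij})^2+2w_{ij}^2-\big(h(q_{ij})-h(g_{i,j-1})\big)^2,$$
and similarly for $w'_{ij}$. Call $x$ *level* if $F_1(x)=0$. At a level point all $h(g_{ij})$ vanish, so
$$h(p_{ij})=w_{ij},\quad h(q_{ij})=2w_{ij},\quad h(y_{ij})=u_{ij},\quad h(y'_{ij})=u'_{ij}.\tag{10}$$

On level points define
$$\begin{aligned}F_2={}&4\min\big(1,(-w_{11})_+\big)+1000\sum_{i,j}\operatorname{dist}\big(w_{ij},(-1)^{i+j}Z_{ij}\big)\\&+1000\sum_{i,\ j<k}\big[\operatorname{dist}(u_{ij},U)+(w_{ij}+w_{i,j+1}+u_{ij})^2\big]\\&+1000\sum_{i<k,\ j}\big[\operatorname{dist}(u'_{ij},U')+(w_{ij}+w_{i+1,j}+u'_{ij})^2\big].\end{aligned}$$
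By (10), each square has the form $(\sum_lc_lh_l)^2$, where $h_1,h_2,h_3$ are the potentials on a dashed triangle and $c_l\in\{1,1/2\}$. Rewrite it using
$$\Big(\sum_lc_lh_l\Big)^2=\Big(\sum_lc_l\Big)\sum_lc_lh_l^2-\sum_{l<l'}c_lc_{l'}(h_l-h_{l'})^2,$$
and substitute (10) in the terms $h_l^2$ only. This extends $F_2$ to an admissible function on the whole box. Let $K$ be a polynomially bounded integer upper bound on its Euclidean Lipschitz constant, and put
$$F=(3K^2+30)F_1+F_2 .$$

*Correctness.* Given $x$, obtain a level point $\bar x$ by resetting $w'_{ij}$ and $w''_{ij}$ to $w_{ij}$. The distance $\delta=\|x-\bar x\|_2$ satisfies $\delta^2\le3F_1(x)$. Therefore
$$F(x)\ge F_2(\bar x)-K\delta+(K^2+10)\delta^2\ge F_2(\bar x)+10\delta^2-\tfrac14.\tag{11}$$
The default tiling shows that $\min F\le4$. If the original instance has a tiling, then $\min F\le0$.

Let $F(x)\le\min F+1$. Since $F_2(\bar x)\ge0$, (11) gives $\delta<1$ and $F_2(\bar x)<6$. So every distance and every square in the definition of $F_2(\bar x)$ is below $0.006$. Round each $w_{ij}$, $u_{ij}$ and $u'_{ij}$ to its prescribed set. Each three-term sum becomes an integer of absolute value below 1, and hence vanishes. The rounded values thus encode a tiling.

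If the original instance has no tiling, this is the default tiling, and $w_{11}\le-5$. If it has one, (11) gives $F_2(\bar x)<4$. This excludes the default tiling, so $w_{11}\ge5$.

The flow dual to $q_{11}g_0$, suitably oriented, is $w_{11}+w''_{11}$. Since $\delta<1$, it is at most $-9$ in the first case and at least 9 in the second. Subdivide this edge of $H$, putting both halves in $B$. One half keeps its coefficient, and the other becomes $e^*$. Dividing all flows by $R$ gives the required flow instance. ∎

### H. Proof of Theorem 4

Apply Lemmas 5 and 4 to a Grid Tiling instance. It remains to embed a suitable subdivision of $\Gamma$ as an induced subgraph of the grid.

Delete the legs of $\Gamma$, and replace each spine and each anchor by a single edge. The resulting *skeleton* is planar, has maximum degree 3, and has $O(N)$ vertices, including $v^\pm$. Such a graph can be drawn in polynomial time in an $O(N)\times O(N)$ grid, with edges drawn as internally disjoint grid paths [15]. Magnify this drawing by $s$. Its total length is $O(N^2s)$, and $d(v^+,v^-)\ge s$.

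Each skeleton edge represents a path with at most $3N^{58}L$ vertices and with legs of length at most $\ell=7N^{50}$. Choose one magnified unit segment in the drawing of this edge, say a vertical one. Take the square of side $s/3$ centered at its midpoint. These squares are pairwise nonadjacent and stay clear of all other segments.

Inside the square, reroute the edge as follows.

1. Cut the interior of the path into $O(N^{88})$ rows of $\lfloor s/4\rfloor$ vertices, padding the last row with new vertices.
2. Lay the rows horizontally, $3\ell$ apart. Draw the legs of consecutive vertices alternately up and down.
3. Join consecutive rows at alternate ends, by new paths that first step two units outward.
4. Join the first and last rows to the original segment in the same way, each through one extra half-row of new vertices.

The height used is $O(N^{138})$, while $s\ge N^{170}$, so the layout fits. Legs on the same side of a row are at least two apart, and legs of different rows do not touch. The result is therefore an induced subgraph $G_n$ of the grid. It is a subdivision of $\Gamma$ with $O(N^2s)\le L/N^{25}$ new vertices.

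Let $G$ be a square grid of side $O(Ns)$ containing $G_n$ in its interior. By Lemma 4, any $\varepsilon$-good vertex decides the Grid Tiling instance. For fixed $\varepsilon$ the reduction takes polynomial time, and $c=O(k^2)$. The three statements follow from the three lower bounds for Grid Tiling. ∎

### I. Proof of Theorem 5

Subdividing edges and attaching trees keeps treewidth bounded, so statement 1 implies statement 2 by Theorem 2. Statement 2 clearly implies statement 3.

Suppose statement 3 holds and $\mathcal H$ has unbounded treewidth. Given a Grid Tiling instance, take the flow instance on $H$ from Lemma 5. Graphs excluding a fixed planar minor have bounded treewidth [16], so some $H'\in\mathcal H$ has $H$ as a minor. Since $H$ has maximum degree 3, $H'$ contains a subdivision of $H$. Enumeration finds both in time depending only on $k$. Increase $N$ so that $N\ge|E(H')|$.

Orient each path of the subdivision like the edge of $H$ it represents. One edge of the path inherits the role and data of that edge, and the others become tree edges with coefficient 0. Extend the resulting tree to a spanning tree of $H'$, again with coefficients 0. Each remaining edge becomes a new chord, with value $y_\alpha$ and cost $4N^3|y_\alpha|$.

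The new chords change the flow on each tree edge by at most $\|y\|_1$. They therefore change the quadratic part of the objective by at most $2N^3\|y\|_1$. The new objective satisfies
$$F'(x,0)=F(x),\qquad F'(x,y)\ge F(x)+2N^3\|y\|_1 .$$
If $F'(x,y)\le\min F'+1$, then $F(x)\le\min F+1$ and $\|y\|_1\le1/(2N^3)$. We thus have a flow instance on $H'$ of size $4N^3$, with the same sign as the original.

Apply Lemma 4 to this instance, with (3) taken at the new size. Subdivide the spine of $e^*$, and the two edges joining it to vertices of $H'$, $s$ times each. The resulting $G_n$ has cycle structure in $\mathcal H$, and $v^+,v^-$ are at distance at least $s$ in it.

Let $d\ge3$ be the maximum degree of $G_n$. Take $2d$ copies of $G_n$, and join the copies of each vertex $u$ by a $(d-\deg u)$-regular graph. This gives a $d$-regular graph $G$ in which each copy is induced. Projection onto one copy does not increase distances, so $d(v^+,v^-)\ge s$ in $G$ as well.

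By Lemma 4, statement 3 now solves Grid Tiling in time $f(k)m^{O(1)}$. This contradicts FPT ≠ W[1]. ∎
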